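# The Separation Needed for Clustering by Recursive Hyperplane Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brubaker's algorithm for noisy logconcave mixtures cuts space by hyperplanes until each of the $k$ components has a polyhedron of its own. We study the separation $\|\mu_i-\mu_j\|\ge\alpha(\sigma_i+\sigma_j)$ needed for such a tree with $k$ leaves to exist. For $k$ identical spherical Gaussians in $\mathbb R^3$, error below $0.15/k$ can require $\alpha=\Omega(\sqrt k/\log k)$. For spherical Gaussians of unequal variances in fixed dimension $n\ge12$, with $k$ polynomial in $\alpha$, every such tree can have error $\Omega(\alpha^{-1-5/n})$. Conversely, $\alpha=\min\{\sqrt k,1/\eta\}\cdot\mathrm{polylog}(k/\eta)$ suffices for error $\eta$ on every logconcave mixture, so neither exponent in this bound can be lowered. The main ingredient is a dimension-free geometric theorem: any $k$ disjoint balls, of arbitrary radii, can be split by a hyperplane that misses all of them once they are shrunk by a factor $O(\sqrt k\log^{9/2}k)$.

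## 1 Introduction

A natural way to cluster a mixture is to find a hyperplane that passes between its components and then treat the two sides separately. Brubaker [3] showed that this can be done for logconcave mixtures in polynomial time, even under malicious noise. Up to logarithms, his algorithm needs the means to be $k^{3/2}/w_{\min}$ standard deviations apart, which is $k^{5/2}$ for equal weights. Some of this is the cost of finding good hyperplanes from corrupted samples. This paper asks how much is needed for good hyperplanes to exist at all.

Consider a mixture of $k\ge2$ logconcave distributions in $\mathbb R^n$. Component $i$ has weight $w_i$, mean $\mu_i$ and largest directional variance $\sigma_i^2>0$. The mixture is *$\alpha$-separated* if
$$\|\mu_i-\mu_j\|\ge\alpha(\sigma_i+\sigma_j)\qquad\text{for all } i\ne j.$$
A *hyperplane tree* is a binary tree in which the root holds $\mathbb R^n$ and each internal node divides its polyhedron between its children by a hyperplane. It has exactly $k$ leaves $P_1,\dots,P_k$, one for each component. Its *error* is $\sum_i w_i\Pr_i[x\notin P_i]$, where $\Pr_i$ refers to component $i$. The output of [3] has this form.

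The tree is a real restriction. The balls $B(\mu_i,\alpha\sigma_i)$ have disjoint interiors, so their power diagram divides $\mathbb R^n$ into $k$ polyhedra, each containing one ball and having fewer than $k$ facets. This partition has error at most $ke^{1-\alpha}$, so logarithmic separation is enough for it. The first cut of a tree, however, must avoid all the components at once.

### 1.1 Results

Our two lower bounds hold even when the mixture is known exactly, there is no noise, and running time is unlimited. The first concerns the dependence on $k$.

**Theorem 1.** *For every $k\ge100$ and $\alpha>0$ there are means in $\mathbb R^3$, pairwise at least $2\alpha$ apart, with the following properties. Let the weights be equal and let $r=160\,\alpha\ln k/\sqrt k$.*

1. *If the components are $N(\mu_i,I)$, every hyperplane tree has error at least $\Pr[N(0,1)>r]/k$.*
2. *If the components have densities proportional to $e^{-2\|x-\mu_i\|}$, which are logconcave with $\sigma_i=1$, every hyperplane tree has error at least $e^{-2r}/(2k)$.*

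Thus a guarantee of error below $0.15/k$ needs $\alpha=\Omega(\sqrt k/\log k)$ even for Gaussians. For logconcave components, a guarantee of error $\eta\le k^{-2}$ needs $\alpha=\Omega(\sqrt k\log(1/\eta)/\log k)$.

One might hope to avoid this by sacrificing a few components. The second bound limits what that can achieve.

**Theorem 2.** *Fix $n\ge12$. For all sufficiently large $\alpha$ there is an $\alpha$-separated mixture of $k=\Theta(\alpha^{2n^2})$ spherical Gaussians in $\mathbb R^n$, with unequal variances and $w_{\min}=\Omega(1/k)$, on which every hyperplane tree has error $\Omega(\alpha^{-1-5/n})$. The constants depend only on $n$.*

Our upper bound matches the exponents of both examples. Throughout, $L=\lceil\log_2(2k)\rceil$.

**Theorem 3.** *There is an absolute constant $C$ such that, for $0<\eta<1$, every $\alpha$-separated mixture of $k$ logconcave distributions with*
$$\alpha\ge C\min\{\sqrt k\,L^{9/2},\;L^2/\eta\}\,\ln(2k/\eta)$$
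*has a hyperplane tree of error at most $\eta$.*

By Theorem 1, the term $\sqrt k$ cannot be replaced by $k^{1/2-\epsilon}$, whatever power of $\log(k/\eta)$ accompanies it. By Theorem 2 with $n$ large, $1/\eta$ likewise cannot be replaced by $\eta^{-1+\epsilon}$. We do not determine the logarithmic factors, and we do not claim that the minimum is tight for every pair $(k,\eta)$.

The difficult part of Theorem 3 is the term $\sqrt k$. It comes from the following statement, which has no dependence on the dimension or on the ratio between the largest and smallest distances.

**Theorem 4.** *Let $c_1,\dots,c_k\in\mathbb R^n$ be distinct, $k\ge2$, and let $\rho_l=\min_{j\ne l}\|c_l-c_j\|$. There is a hyperplane $H$ with points on both sides such that*
$$\operatorname{dist}(c_l,H)\ge\rho_l/\Gamma\quad\text{for every } l,\qquad \Gamma=C\sqrt k\,L^{9/2},$$
*where $C$ is an absolute constant. A randomized algorithm finds $H$ in expected polynomial time in the real arithmetic model.*

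Since this construction needs only approximate means, it can follow any estimator of them.

**Corollary 5.** *Suppose a logconcave mixture has equal weights and is $\alpha$-separated with $\alpha\ge C\sqrt k\,L^{9/2}\ln(2k/\eta)$, for a large enough absolute constant $C$. From $\mathrm{poly}(n,k,\log(1/\delta))$ uncorrupted samples one can compute, in expected polynomial time, a hyperplane tree that with probability $1-\delta$ has error at most $\eta$.*

For equal weights, then, the factor $k^{5/2}$ of [3] cannot be lowered past $\sqrt k$, and without noise $\sqrt k$ is attained efficiently, both up to logarithms. The construction of the tree never reads the samples, so any noise tolerance of the mean estimator carries over to it.

### 1.2 Previous Work

The separation in [3] has been much improved by algorithms that do not produce hyperplane trees. Diakonikolas, Kane, Lee and Pittas [7] cluster uniform mixtures with bounded covariances at $\alpha=O(\sqrt k)$, and their method also tolerates a corrupted fraction of order $1/k$. Their $\sqrt k$ is necessary because of heavy tails, which play no part in Theorem 1. For spherical Gaussians of equal variance, sum-of-squares methods [11, 12] reach separation $k^\epsilon$ in polynomial time, and Liu and Li [14] reach $\log^{1/2+\epsilon}k$ when the weights are at least $1/\mathrm{poly}(k)$. Theorem 1 shows that no hyperplane tree can classify every component accurately at such separations.

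Trees with $k$ leaves and axis-parallel cuts are studied in explainable clustering, beginning with Dasgupta, Frost, Moshkovitz and Rashtchian [6]. Lower bounds there often use random centers and show that already the first cut is costly. Theorem 1 follows that plan. Fleissner, Zarvandi and Ghoshdastidar [8] analyze axis-parallel trees on mixtures, with bounds that decay exponentially once a coordinatewise separation exceeds order $k$. Lower bounds for axis-parallel cuts do not apply to arbitrary hyperplanes.

Families of balls that no hyperplane splits go back to Goodman and Goodman [9], who showed that such a family is covered by a ball whose radius is the sum of the radii. This gives Theorem 4 with $\Gamma=O(k)$, as does the largest-gap argument behind the valleys of [3]. We know of no better earlier bound for arbitrary radii in arbitrary dimension. Alon, Katchalski and Pulleyblank [1] and Hoffmann, Kusters and Miltzow [10] bound the number of *congruent* balls met by a balanced cut, by $O(\sqrt{k\log k})$ in the plane and by $O(k^{1-1/n})$ in fixed dimension $n$, respectively.

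Our proofs borrow random sampling from Clarkson and Shor [5], an anti-concentration argument from Chernozhukov, Chetverikov and Kato [4], and region growing from Leighton and Rao [13].

## 2 Constructions

### 2.1 Two Hard Mixtures

For Theorem 1 we place the means on a two-dimensional sphere. By Archimedes' theorem, a slab of given width meets the sphere in the same area whether it passes through the center or near a pole. Hence $k$ well-spread random points, at spacing about $1/\sqrt k$, come within about $(\log k)/k$ of every plane that meets the sphere.

For Theorem 2 we superimpose random point sets of many densities, each carrying the same total weight. Let $Q=[0,1]^n$ and $J=2n^2$. For each *level* $j=1,\dots,J$ put
$$N_j=\lceil\alpha^j\rceil,\qquad r_j=(\alpha^2N_j)^{-1/n},\qquad s_j=r_j/(2\alpha).$$
Draw $N_j$ independent uniform points of $Q$ and give each of them *mass* $1/(JN_j)$. Delete a point of level $j$ if it is within $s_J$ of the boundary of $Q$, or if another drawn point of some level $h\le j$ is within $r_h$ of it. Each surviving point $x$ of level $j$ becomes a component $N(x,s_j^2I)$, with weight proportional to its mass. Survivors of levels $h\le j$ are at least $r_h\ge\alpha(s_h+s_j)$ apart, so the mixture is $\alpha$-separated.

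Unless a cut removes a very small piece of the cube, some level has between about $\alpha^2$ and $\alpha^3$ points in that piece. The cut cannot avoid so many points, and it damages nearly a $1/\alpha$ fraction of them. Very small pieces do not help either, because most of them are too thin to hold a component.

### 2.2 Finding a Safe Cut

If all the $\rho_l$ equal 1, Theorem 4 is elementary. Project the points onto a diameter, of length $D$. There is a gap of length at least $D/k$ somewhere, and a gap of length at least $1/(2D)$ next to an endpoint. One of these is $\Omega(1/\sqrt k)$. When the $\rho_l$ differ, points with large $\rho_l$ can block the first gap while points with small $\rho_l$ close the second.

We instead cut near the top of the point set in a random direction, at a depth adapted to that direction. Let $A=\sqrt k\,L^2$. For $g\in\mathbb R^n$, let $i$ and $b$ be the indices that maximize and minimize $g\cdot c_l$. For Gaussian $g$ they are almost surely unique. Define the *depth* of $l$ and the *scale* of $g$ by
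$$X_l=g\cdot(c_i-c_l),\qquad t=\max\{\|c_l-c_i\|/A\;:\;X_l\le\|c_l-c_i\|/A\}.$$
The index $l=i$ always qualifies, so $t\ge0$. The *cap* of $g$ is $\{l:X_l\le t\}$, and the *type* of $g$ is $(i,b,t)$. There are at most $k^3$ types. Call $g$ *good* if either $t=0$, or
$$X_b\ge t\quad\text{and}\quad\sum_{l\in\text{cap}}\rho_l\le Bt.\tag{1}$$
Here $B=C_B\sqrt k\,L^4\ge A$, for a sufficiently large absolute constant $C_B$.

Condition (1) says that the points of the cap block only a small part of the depths below $t$. A single Gaussian vector has length about $\sqrt n$, which would spoil the margin. We remove this factor by averaging vectors of the same type.

**Algorithm 1: Safe Cut**

1. Draw $200nk^6$ standard Gaussian vectors and discard those that are not good.
2. Group the rest by type and average each group.
3. If no average has norm at most $1+\sqrt{2\ln(3k^3)}$, start again. Otherwise let $u$ be such an average, of type $(i,b,t)$.
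4. Let $x_l=u\cdot(c_i-c_l)$. Find $\theta$ with $0<\theta<\max_lx_l$ and $|x_l-\theta|\ge\rho_l/(20B)$ for all $l$.
5. Return $H=\{z:u\cdot(c_i-z)=\theta\}$.

## 3 Preliminaries

We write $a\lesssim b$ for $a=O(b)$. Constants are absolute, except in Section 4.2, where they may depend on $n$. The standard Gaussian measure is $\gamma$, and $\|x\|_\Sigma=(x^T\Sigma x)^{1/2}$.

### 3.1 Exposed Components

**Definition 1.** Component $i$ is *$r$-exposed* in a hyperplane tree if the closed ball $B(\mu_i,r)$ is not contained in the interior of $P_i$.

**Proposition 6.**

1. *If component $i$ is spherically symmetric and $r$-exposed, then $\Pr_i[x\notin P_i]\ge\Pr[Y>r]$, where $Y$ is its centered one-dimensional marginal.*
2. *If component $i$ is not $r$-exposed, then for every node whose polyhedron contains $\mu_i$, the ball $B(\mu_i,r)$ lies in that polyhedron and misses that node's hyperplane.*

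*Proof.* In the first case, one of the halfspaces defining $P_i$ is contained in $\{x:v\cdot(x-\mu_i)\le r\}$ for a unit vector $v$. In the second case, the nodes containing $\mu_i$ are those on the path to leaf $i$, and the interior of $P_i$ misses all their hyperplanes. □

### 3.2 Logconcave and Gaussian Measures

We use the following facts from [15, Section 5], together with the fact that marginals of logconcave distributions are logconcave.

**Theorem 7.** *Let $Y$ be a real logconcave random variable with standard deviation $\sigma>0$. Its density is at most $1/\sigma$, it satisfies $\Pr[Y\le EY]\ge1/e$, and $\Pr[Y-EY\ge\beta\sigma]\le e^{1-\beta}$ for $\beta\ge1$.*

**Lemma 8.** *Let $\gamma(G)>0$. Let $u$ be the mean of $\gamma$ conditioned on $G$, and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of its covariance $\Sigma$. Then*
$$\|u\|^2+\sum_a(\lambda_a-1-\ln\lambda_a)\le2\ln(1/\gamma(G)),$$
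*and every term on the left is nonnegative.*

*Proof.* Let $\nu$ be the conditional measure and let $\nu'=N(u,\Sigma)$. The function $\ln(d\nu'/d\gamma)$ is quadratic, so it has the same mean under $\nu$ and $\nu'$. Therefore
$$\ln(1/\gamma(G))=\mathrm{KL}(\nu\|\gamma)=\mathrm{KL}(\nu\|\nu')+\mathrm{KL}(\nu'\|\gamma)\ge\mathrm{KL}(\nu'\|\gamma).$$
The last quantity is half the left side of the lemma. □

The next lemma follows the argument of [4].

**Lemma 9.** *Let $v_1,\dots,v_m$ be unit vectors, let $g\sim\gamma$, and let $M=\max_jg\cdot v_j$. Then $\Pr[|M|\le\epsilon]\le6\epsilon$ for $0<\epsilon\le1$.*

*Proof.* We may assume the vectors are distinct. Conditioning on the index that attains the maximum shows that $M$ has density $\phi(x)F(x)$, where $\phi$ is the standard normal density and
$$F(x)=\sum_j\Pr\big[g\cdot(v_h-(v_h\cdot v_j)v_j)\le x(1-v_h\cdot v_j)\text{ for all }h\big].$$
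Since $F$ is nondecreasing, $F(1)\Pr[N(0,1)>1]\le1$. The density on $[-1,1]$ is thus at most $\phi(0)/\Pr[N(0,1)>1]<3$. □

### 3.3 A Packing Lemma

**Lemma 10.** *Let $\Sigma$ be positive definite, with eigenvalues satisfying $\sum_a(\lambda_a-1-\ln\lambda_a)\le2\ln W$. Let $Z\subseteq\{x:\|x\|_\Sigma\le R\}$ have Euclidean diameter at most $D$ and pairwise distances at least $\rho\ge14R$. Then*
$$|Z|\le1+2D/\rho+W(14R/\rho)^2.$$

*Proof.* The ellipsoid has semi-axes $R/\sqrt{\lambda_a}$. Let $I$ index those longer than $\rho/4$, and project onto their span. Each point moves by at most $\rho/4$, so the projections are at least $\rho/2$ apart. If $|I|\le1$, this gives $|Z|\le1+2D/\rho$.

Suppose $|I|\ge2$. The open balls of radius $\rho/4$ about the projections are disjoint and lie in twice the projected ellipsoid. The hypothesis gives $\sum_{a\in I}(-1-\ln\lambda_a)\le2\ln W$, that is, $\prod_{a\in I}\lambda_a^{-1/2}\le e^{|I|/2}W$. Comparing volumes,
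$$|Z|\le\prod_{a\in I}\frac{8R}{\rho\sqrt{\lambda_a}}\le W\Big(\frac{8\sqrt e\,R}{\rho}\Big)^{|I|}\le W\Big(\frac{14R}\rho\Big)^2.\qquad\square$$

## 4 Analysis

Sections 4.1 and 4.2 prove the lower bounds. Section 4.3 analyzes Algorithm 1, and Section 4.4 assembles cuts into trees.

### 4.1 The Sphere

**Lemma 11.** *For $k\ge100$ there is a set of at most $k$ points on the unit sphere of $\mathbb R^3$, pairwise at least $1/(2\sqrt k)$ apart, such that every plane meeting the sphere passes within $40\ln k/k$ of one of them.*

*Proof.* Normalize the area of the sphere to 1. Let $\rho=1/(2\sqrt k)$ and $w=10\ln k/k<1/2$. Draw $y_1,\dots,y_k$ independently and uniformly, and keep $y_a$ if no earlier point is within $\rho$ of it. Each point excludes area $\rho^2/4=1/(16k)$.

Fix a unit vector $v$ and a number $z$ with $|z|\le1-w$. The band $S=\{y:|v\cdot y-z|\le w\}$ has area $w$. The variables $Y_a=16k\cdot\mathrm{area}(S\cap B(y_a,\rho))$ are independent, lie in $[0,1]$, and have mean $w$. By a Chernoff bound, $\sum_aY_a<8kw$ except with probability $e^{-kw}$. In that case at least half of $S$ stays unexcluded throughout. The probability that half of $S$ stays unexcluded and yet no point lands in the currently unexcluded part is at most $(1-w/2)^k$. So $S$ contains a kept point except with probability $2e^{-kw/2}=2k^{-5}$.

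Let $v$ range over a $w$-net of the sphere of size at most $(3/w)^3$, and let $z$ range over the multiples of $w$ in $[-1+w,1-w]$. There are at most $54/w^4<k^5/2$ such bands, so with positive probability all of them contain kept points. Any plane meeting the sphere has a normal within $w$ of some $v$ and an offset within $2w$ of some $z$. It therefore passes within $4w$ of a kept point. □

*Proof of Theorem 1.* The set in Lemma 11 has at least two points, since $40\ln k/k<2$. Scale it by $4\alpha\sqrt k$, and add distant points to make $k$ means that are pairwise at least $2\alpha$ apart. Every plane meeting the scaled sphere passes within $r$ of a mean on that sphere.

Suppose that in some tree none of the components on the sphere is $r$-exposed. Consider the lowest common ancestor of their leaves. Its polyhedron contains all their means, and its plane has some of them on each side, so the plane meets the sphere. This contradicts Proposition 6(2).

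Some component is therefore $r$-exposed, and Proposition 6(1) gives the first statement. For the second, the marginal density is $\frac12(1+2|y|)e^{-2|y|}$. It has variance 1, and its mass beyond $r$ is $\frac12(1+r)e^{-2r}$. □

### 4.2 The Layered Cube

In this section $n\ge12$ is fixed and $\alpha$ is large. "Points" are all the points drawn in Section 2.1, including the deleted ones.

**Lemma 12.** *With positive probability the deleted mass is $O(\alpha^{-2})$, and the following hold for every level $j$ and every convex $K\subseteq Q$.*

1. *If $N_j\operatorname{vol}K\ge\sqrt\alpha$, then $K$ contains $\gtrsim N_j\operatorname{vol}K$ points of level $j$.*
2. *$K$ contains $\lesssim N_j\operatorname{vol}K+\sqrt\alpha$ points of level $j$.*

*Proof.* A point is deleted with probability at most $2ns_J+\sum_hN_h(2r_h)^n\lesssim\alpha^{-2}$. By Markov's inequality, the bound on the deleted mass holds with probability at least $1/2$.

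Ellipsoids in $\mathbb R^n$ have bounded VC dimension. By the relative deviation inequalities of Vapnik and Chervonenkis (see [2, Section 5]), with probability $1-o(1)$ every ellipsoid of probability $p$ contains between $Np/2-O(\log N)$ and $2Np+O(\log N)$ of $N$ independent points. Here $\log N_j=o(\sqrt\alpha)$. By John's theorem, every convex body lies between two ellipsoids whose volumes differ by a factor $n^n$. Both items follow. □

*Proof of Theorem 2.* Fix points as in Lemma 12. Then $k=\Theta(N_J)$ and $w_{\min}\gtrsim1/k$. Fix a hyperplane tree. Call a point of level $j$ *lost* if it was deleted or its component is $s_j$-exposed. We show that the lost mass is $\gtrsim\alpha^{-1-5/n}$. This suffices, because the deleted mass is of smaller order and each exposed component is misclassified with probability at least $0.15$.

Walk down from the root, always entering a child that holds at least half of the current node's points of level $J$. Stop on reaching a leaf or a node with fewer than $N_J/2$ such points. If the walk ends at a leaf with at least $N_J/2$ of them, all but one are lost and we are done.

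Otherwise, let $Q=K_0\supseteq K_1\supseteq\cdots$ be the polyhedra of the walk intersected with $Q$, and call $C_m=K_{m-1}\setminus K_m$ a *piece*. The pieces are convex and disjoint, and together they hold at least $N_J/2$ points of level $J$. Each $K_m$ holds at least $N_J/4$ such points, so $\operatorname{vol}K_m\gtrsim1$ by Lemma 12. Being a convex subset of $Q$, it contains a ball of some radius $r_0\gtrsim1$.

Call a piece *large* if its volume is at least $\alpha^2/N_J$, and *small* otherwise.

**Claim 13.** *A large piece of volume $V$ contains lost mass $\gtrsim V\alpha^{-1-5/n}$.*

**Claim 14.** *The small pieces together contain $O(\alpha^{n^2+5n})$ points of level $J$ that are not lost.*

If the large pieces hold at least $N_J/4$ points of level $J$, their total volume is $\gtrsim1$ by Lemma 12(2), and Claim 13 finishes the proof. If not, the small pieces hold at least $N_J/4$ such points. Since $n^2+5n<J$, almost all of these are lost by Claim 14, and the lost mass is $\gtrsim1$. □

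*Proof of Claim 13.* Let the piece be $C_m$, and let $h$ be the largest distance of its closure from the cut. Shrink $K_{m-1}$ by the factor $h/\sqrt n$ about a point attaining this distance. The image lies in the closure of $C_m$, so $V\gtrsim h^n$.

Let $a(z)$ be the cross-sectional volume of $K_{m-1}$ at signed distance $z$ from the cut, with $C_m$ on the positive side. By the Brunn–Minkowski inequality, $f=a^{1/(n-1)}$ is concave on $(-r_0,h)$, an interval of length at most $\sqrt n$. Take $z\in(0,h/2)$ and $z'\in(0,h)$. Concavity gives $f(z)\ge f(z')/2$ if $z'\le z$, and $f(z)\ge f(z')r_0/\sqrt n$ if $z'>z$. Hence $a(z)\gtrsim V/h$ on $(0,h/2)$.

Let $j$ be the first level with $N_jV\ge\alpha^2$. Then $N_jV\le2\alpha^3$, and so
$$\frac{s_j}h\gtrsim s_jV^{-1/n}=\frac{(\alpha^2N_jV)^{-1/n}}{2\alpha}\gtrsim\alpha^{-1-5/n}.$$
Let $S$ be the part of $C_m$ within $s_j$ of the cut. It is convex, and
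$$\operatorname{vol}S\gtrsim\min\{s_j,h/2\}\,V/h\gtrsim V\alpha^{-1-5/n}.$$
In particular $N_j\operatorname{vol}S\gtrsim\alpha^{7/12}$. By Lemma 12(1), the points of level $j$ in $S$ have mass $\gtrsim\operatorname{vol}S$. All of them are lost, by Proposition 6(2). □

*Proof of Claim 14.* Write $s=s_J$. Suppose a small piece $C_m$ contains a point $x$ of level $J$ that is not lost. Then $B(x,s)\subseteq C_m$, by Proposition 6(2) and the deletion rule. For $y\in C_m$, the convex hull of $y$ and this ball has volume $\gtrsim\|y-x\|s^{n-1}$. On the other hand,
$$\operatorname{vol}C_m<\alpha^2/N_J=2^n\alpha^{n+4}s^n.$$
So $C_m\subseteq B(x,D)$ for some $D\lesssim\alpha^{n+4}s$.

Let $v$ be the unit normal of the cut pointing into $C_m$, and let $v'$ be a unit vector with $\|v'-v\|\le s/D$. For $y\in K_m$, the segment from $x$ to $y$ meets the cut at a point $y'$ in the closure of $C_m$. We have $v\cdot(y'-x)\le-s$ and $\|y'-x\|\le D$. Hence $v'\cdot(y'-x)\le0$, and so $v'\cdot y\le v'\cdot x$. But $K_{m-1}$ contains $x+sv'$.

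Passing from $K_{m-1}$ to $K_m$ therefore lowers the support function by at least $s$ on a fraction $\gtrsim(s/D)^{n-1}$ of all directions. The support function never increases along the walk, and its average over directions stays in $[0,\sqrt n]$. Since $1/s\lesssim\alpha^{2n+2}$, the number of such pieces is
$$\lesssim s^{-1}(D/s)^{n-1}\lesssim\alpha^{2n+2+(n+4)(n-1)}=\alpha^{n^2+5n-2}.$$
Each holds $O(\alpha^2)$ points of level $J$, by Lemma 12(2). □

### 4.3 Safe Cuts

We return to the notation of Section 2.2. The definition of $t$ gives
$$\|c_l-c_i\|\le A\max\{t,X_l\}\qquad\text{for all }l.\tag{2}$$
If $t>0$, the cap contains both $i$ and an index $i'$ with $\|c_{i'}-c_i\|=At$. In that case the cap has diameter at most $2At$, and every $l$ in it has $\rho_l\le At$.

Theorem 4 rests on two lemmas.

**Lemma 15.** *A standard Gaussian vector is good with probability at least $1/3$.*

**Lemma 16.** *If $u$ is an average of good vectors of one type, then the number $\theta$ sought in step 4 exists.*

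*Proof of Theorem 4.* By Lemma 15, the good vectors of some type form a set $G$ of measure $q\ge1/(3k^3)$. By Lemma 8, their mean $u_G$ has norm at most $\sqrt{2\ln(3k^3)}$. With probability at least $0.9$, the number $m$ of drawn vectors in $G$ is at least $100nk^6q$. Given such an $m$, their average $u$ satisfies
$$E\|u-u_G\|^2\le E[\|g\|^2\mid G]/m\le n/(qm)\le0.09.$$
So each round passes step 3 with probability at least $0.8$. Step 4 succeeds by Lemma 16, and it amounts to sorting the endpoints of $k$ intervals. The returned hyperplane has points on both sides, and
$$\operatorname{dist}(c_l,H)=\frac{|x_l-\theta|}{\|u\|}\gtrsim\frac{\rho_l}{B\sqrt L}.\qquad\square$$

*Proof of Lemma 16.* The number $x_l$ is the average of the depths $X_l\ge0$ over the group, and $x_i=0$.

If $t=0$, then (2) gives $x_l\ge\|c_l-c_i\|/A\ge\max\{\rho_i,\rho_l\}/A$ for $l\ne i$. In this case $\theta=\rho_i/(2A)$ works.

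Suppose $t>0$. By (1) we have $x_b\ge t$, so it is enough to find $\theta\in(0,t/4)$ satisfying the $k$ distance constraints. If $x_l>t/2$, averaging (2) gives $\rho_l\le A(t+x_l)\le3Ax_l$. Then $x_l-\theta\ge x_l/2\ge\rho_l/(6A)$, and the constraint for $l$ holds.

If $x_l\le t/2$, then by Markov's inequality $l$ belongs to the caps of at least half of the vectors in the group. By (1), the sum of $\rho_l$ over these indices is at most $2Bt$. Their constraints exclude a set of length at most $2\cdot2Bt/(20B)=t/5<t/4$. □

*Proof of Lemma 15.* We treat separately the points of the cap with small and with large $\rho_l$. The first claim handles the small ones. It holds because the cap is long and thin, so that any fixed point rarely belongs to it at any fixed scale.

**Claim 17.** $\displaystyle E\Big[\mathbf 1_{t>0}\sum_{l\in\mathrm{cap}}\min\{\rho_l/t,1\}\Big]\lesssim kL/A.$

The second claim confines most of the cap to an ellipsoid, in which few well-separated points fit. The parameter $s$ trades the size of the ellipsoid against the number of exceptions.

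**Claim 18.** *Let $1\le s\le k$ be an integer and let $0<\epsilon<1/5$. With probability at least $1-5\epsilon$ over $g$, there are an index $j$ and a positive definite $\Sigma$ with $\sum_a(\lambda_a-1-\ln\lambda_a)\le2\ln(s/\epsilon)$ such that all but $6k/(s\epsilon)$ indices $l$ satisfy*
$$\|c_l-c_j\|_\Sigma\le\frac{16\ln(2s/\epsilon)}\epsilon\,X_l.$$

We exclude three events.

- The conclusion of Claim 18 fails for $\epsilon=1/(20L)$ and some power of two $s\le k$. There are at most $L$ such $s$, so this has probability at most $1/4$.
- The variable in Claim 17 exceeds four times its mean. This has probability at most $1/4$.
- $X_b<t$. If $D$ is the diameter of the point set, then $t\le D/A$, while $X_b$ is at least the absolute value of an $N(0,D^2)$ variable. Since $A\ge4\sqrt2$, this has probability below $0.15$.

With probability at least $1/3$ none of these occurs. Suppose so, and suppose $t>0$. It remains to bound the sum in (1). For indices in the cap, the right side in Claim 18 is at most $R=C_1L^2t$, for a constant $C_1\ge1$.

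The indices in the cap with $\rho_l<14R$ contribute at most
$$14R\sum_{l\in\rm cap}\min\{\rho_l/t,1\}\lesssim RkL/A\lesssim\sqrt k\,Lt.$$

Divide the other indices in the cap into classes $\rho\le\rho_l<2\rho$, where $\rho=14R,28R,56R,\dots$. A nonempty class has $\rho\le At\le\sqrt k\,R$, so there are at most $L$ such classes. The points of a class are pairwise at least $\rho$ apart. By Claim 18 and Lemma 10, for every power of two $s\le k$ the size of the class is
$$\lesssim\frac{kL}s+\frac{At}\rho+\frac{sLR^2}{\rho^2}.$$
Take $s$ to be the largest power of two not exceeding $\sqrt k\,\rho/R$, a number in $[1,k]$. The size is then $\lesssim(\sqrt k\,LR+At)/\rho$, so the class contributes $\lesssim\sqrt k\,L^3t$ to the sum. Adding the classes gives (1) when $C_B$ is large enough. □

*Proof of Claim 17.* Fix $l$ and $\tau\in\{2^a:a\in\mathbb Z\}$. Consider the event that $\tau/2<t\le\tau$ and $l$ is in the cap. Define
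$$F=\{h:\|c_h-c_l\|\ge A\tau/4\},\qquad M=\max_{h\in F}\frac{g\cdot(c_h-c_l)}{\|c_h-c_l\|}.$$
The set $F$ does not depend on $g$. On the event, every $h$ has $g\cdot(c_h-c_l)\le X_l\le\tau$, so $M\le4/A$. Also, one of $i,i'$ is at distance at least $At/2$ from $c_l$. That index $h$ belongs to $F$ and has $g\cdot(c_h-c_l)=X_l-X_h\ge-\tau$, so $M\ge-4/A$. By Lemma 9, the event has probability at most $24/A$.

The event is empty unless $\tau\ge\rho_l/A$. The expected contribution of $l$ is therefore at most
$$\frac{24}A\sum_{\tau\ge\rho_l/A}\min\{2\rho_l/\tau,1\}\lesssim\frac{\log A}A\lesssim\frac LA.$$
Summing over $l$ proves the claim. □

*Proof of Claim 18.* For a set $T$ of $s$ indices, let $N(y)$ be the number of indices $l$ with $y\cdot c_l>\max_{j\in T}y\cdot c_j$. If $T$ is uniformly random and the values $y\cdot c_l$ are distinct, the mean of $N(y)$ is $(k-s)/(s+1)$. We may therefore fix $T$ with $\int N\,d\gamma\le k/s$.

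The convex cones
$$G_j=\{y:y\cdot c_j\ge y\cdot c_h\text{ for all }h\in T\},\qquad j\in T,$$
partition $\mathbb R^n$ up to a null set. Put $M=k/(s\epsilon)$. Call $j$ *regular* if $\gamma(G_j)\ge\epsilon/s$ and $E[N\mid G_j]\le M/2$. The cones of the other indices have total measure at most $\epsilon+2\epsilon$. Let $H_j=\{y\in G_j:N(y)\le M\}$. By Markov's inequality,
$$\sum_{j\text{ regular}}\gamma(H_j)\ge1-4\epsilon,\qquad\text{and}\qquad\gamma(H_j)\ge\frac\epsilon{2s}\ \text{ for regular }j.$$

For regular $j$, let $u_j$ and $\Sigma_j$ be the mean and covariance of $\gamma$ conditioned on $G_j$. By Lemma 8, $\Sigma_j$ satisfies the required eigenvalue bound. Put $\Lambda^2=2\ln(2s/\epsilon)$ and $\delta=\epsilon/(2\Lambda^2)<1$. The same lemma shows that both $u_j$ and the mean of $\gamma$ conditioned on $H_j$ have norm at most $\Lambda$. By Jensen's inequality,
$$\gamma(H_j+\delta u_j)=\int_{H_j}e^{-\delta u_j\cdot y-\delta^2\|u_j\|^2/2}\,d\gamma(y)\ge e^{-2\delta\Lambda^2}\gamma(H_j)\ge(1-\epsilon)\gamma(H_j).$$
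Since $G_j$ is a convex cone containing $u_j$, the translate $H_j+\delta u_j$ lies in $G_j$. The translates are thus disjoint up to null sets. With probability at least $1-5\epsilon$, then, $g-\delta u_j\in H_j$ for some regular $j$.

Fix such $g$ and $j$, and let $y$ be drawn from $\gamma$ conditioned on $G_j$. Discard the indices $l$ with $(g-\delta u_j)\cdot(c_l-c_j)>0$, of which there are at most $M$. Discard also those with $\Pr[y\cdot(c_l-c_j)>0]>1/10$, of which there are at most $10E[N\mid G_j]\le5M$.

For a remaining $l\ne j$, let $Y=y\cdot(c_j-c_l)$. This variable is logconcave, because $G_j$ is convex, and its standard deviation is $\|c_l-c_j\|_{\Sigma_j}$. By Theorem 7,
$$\frac14<\frac1e-\frac1{10}\le\Pr[0\le Y\le EY]\le\frac{EY}{\|c_l-c_j\|_{\Sigma_j}}.$$
Moreover,
$$\delta\,EY=\delta u_j\cdot(c_j-c_l)\le g\cdot(c_j-c_l)\le X_l.$$
Together these give $\|c_l-c_j\|_{\Sigma_j}\le4X_l/\delta$, which is the claimed bound. For $l=j$ the bound is trivial. □

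### 4.4 Proof of the Upper Bounds

*Proof of Theorem 3.* Let $\beta=1+\ln(2k/\eta)$. Suppose that $\mu_i\in P_i$ and that every hyperplane on the path to leaf $i$ is at least $\beta\sigma_i$ from $\mu_i$. By Theorem 7, component $i$ is then misclassified with probability at most $ke^{1-\beta}=\eta/2$. We treat the two terms of the minimum in turn.

*The term $\sqrt k$.* We prove slightly more than is needed. Suppose we have points $c_i$ with $\|c_i-\mu_i\|\le\kappa\sigma_i$, and that
$$\alpha\ge\kappa+\Gamma(\kappa+\beta).\tag{3}$$
Their nearest-neighbor distances satisfy $\rho_i\ge(\alpha-\kappa)\sigma_i$. Apply Theorem 4 to these points, and then recursively to the points on each side. Passing to a subset cannot decrease $\rho_i$ or increase $\Gamma$. So every hyperplane on the path to $c_i$ is at least $(\kappa+\beta)\sigma_i$ from $c_i$, and $\mu_i$ lies on the same side at distance at least $\beta\sigma_i$. Taking $c_i=\mu_i$ and $\kappa=0$ gives the first term.

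*The term $1/\eta$.* Give component $i$ the mass $p_i=w_i+1/k$, so that the total mass is 2. Let $s=\lfloor\alpha/(2\beta)\rfloor$ and $\xi=4L/(s-3)$. For large $C$ the hypothesis gives $0<\xi\le\eta/(4L)$.

At a node with at least two means, project these means onto their diameter, of length $D$. Each of their components has $\sigma_i\le D/\alpha$. Divide the diameter into $s$ equal buckets, each of length at least $2\beta D/\alpha$. The first and last buckets each have mass at least $1/k$.

Some interior bucket has mass at most $\xi$ times the smaller of the masses to its left and to its right. To see this, suppose otherwise, and move from either end toward a median bucket. The accumulated mass grows by a factor of at least $1+\xi$ at each interior bucket before the median. On one of the two sides there are at least $(s-3)/2$ such buckets. Hence $2k\ge(1+\xi)^{(s-3)/2}\ge2^{2L}$, a contradiction.

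Cut through the middle of such a bucket, and recurse on the means on each side. The means outside the bucket are at least $\beta\sigma_i$ from the cut. Count the components inside the bucket as entirely misclassified, and pay for them by charging $\xi p_i$ to each component of the lighter child. A component is in the lighter child at most $\log_2(2k)\le L$ times. The total charge is thus at most $2\xi L\le\eta/2$, and the error is at most $\eta$. □

*Proof of Corollary 5.* We use Theorem 1.1 of [7]. Consider a mixture with equal weights, covariances at most $\sigma_i^2I$, and separation $C'\sqrt k(\sigma_i+\sigma_j)$ for a large constant $C'$. Given $O(k^2(n\log n+\log(k/\delta)))$ samples, their polynomial-time algorithm returns $k$ sets whose means, with probability $1-\delta$ and up to relabeling, satisfy $\|c_i-\mu_i\|=O(\sigma_i)$. For large $C$, condition (3) holds with $\kappa=O(1)$. The tree in the first part of the preceding proof is then built by $k-1$ calls to Algorithm 1. □
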